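# AN EXACT LAGRANGE MULTIPLIER RULE AND THE OPTIMAL CONDITION ON THE CORRECTING SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lower semicontinuous function is minimized over the graph of a bounded linear operator between Banach spaces, under the variational condition of Krastanov and Ribarska with a bounded correcting set. Their measure of noncompactness condition is replaced by a weaker condition on weak\* null sequences, and an exact multiplier rule is proved. The new condition is also necessary for the rule to hold for all functions admitting a given correcting set. In particular, the Aubin condition guarantees a nonzero multiplier if and only if the operator is limited.

2020 *Mathematics Subject Classification.* 49K27, 49J52, 46N10.

*Key words and phrases.* Lagrange multiplier rule, tangential transversality, measure of noncompactness, limited operator.

## 1. Introduction

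Since the work of Dubovitskii and Milyutin, necessary optimality conditions have been derived by separating local approximations of sets. In infinite dimensions a nonzero separating functional need not exist, and some form of compactness is required. Standard forms are the compactly epi-Lipschitz property of Borwein and Strojwas [6], its partial version due to Jourani and Thibault [18], the sequential compactness conditions on normals of Ioffe [16] and Mordukhovich [21] (compared with their topological versions in [12]), and finite codimensionality (cf. [20]).

For problems modelled on the calculus of variations, Krastanov and Ribarska [19], continuing [1], assume that perturbations of the epigraph in the state variable can be compensated by a bounded "correcting set". If a certain image of this set has measure of noncompactness less than one, they obtain multipliers which are nonnegative on the Clarke tangent cone up to an error $\varepsilon$. Three questions arise:

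- whether there is an exact multiplier;
- which correcting sets guarantee a multiplier;
- which correcting sets guarantee a nondegenerate multiplier, for instance a normal one.

In this paper we answer these questions for bounded correcting sets in arbitrary Banach spaces. We obtain an exact multiplier in Ioffe's approximate normal cone, under a weaker variational condition and a condition on sequences of functionals. The rule of [19] follows, with a linear relation between its two parameters. Whenever the sequential condition fails, we construct a continuous function with the given correcting set for which the rule fails.

Two consequences are worth noting. If the state space is separable, the threshold in [19] cannot be improved. For the integration operator from $L^1$ to $L^\infty$, which motivates [19], the Aubin condition yields a nonzero multiplier whatever its constant is, although this multiplier may be singular.

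Unlike [19], we use Ekeland's principle and pass to weak\* limits of approximate multipliers. This scheme is well known (cf. [16], [17], [18]). The difficulty is to keep the limit away from zero when no compact set is available and nothing is assumed about normals. We do it by building one correcting vector into the penalty function, a device related to the mean value inequalities of Clarke and Ledyaev [9]. The counterexample adapts the way in which Borwein and Fabian [5] build convex functions from weak\* null sequences. Bachir [2] characterized limited operators by the differentiability of convex functions.

Section 2 collects the earlier results and introduces our conditions. Section 3 is devoted to tangential transversality, and Section 4 to the multiplier rule. Section 5 contains the counterexample, the resulting characterization (Theorem 5.2) and its applications.

## 2. Preliminaries

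All spaces are real, and $\bar{\mathbf B}$ denotes a closed unit ball. Let $X$ and $Y$ be Banach spaces, $L:Y\to X$ a bounded linear operator, and $\varphi:X\times Y\to\mathbb R\cup\{+\infty\}$ a lower semicontinuous function. We study the problem

$$\varphi(x,y)\to\min\quad\text{subject to}\quad (x,y)\in S:=\{(Ly,y):y\in Y\}.\tag{2.1}$$

The space $Z:=X\times Y\times\mathbb R$ carries the maximum norm. We fix $(\bar x,\bar y)\in S$ at which $\varphi$ is finite and put

$$A:=\operatorname{epi}\varphi,\qquad \bar z:=(\bar x,\bar y,\varphi(\bar x,\bar y)),\qquad A_\delta:=A\cap(\bar z+\delta\bar{\mathbf B}),$$

$$Q(x,y,r):=x-Ly,\qquad \pi(x,y,r):=r.$$

A bounded set $D\subset Z$ is a *uniform tangent set* to $A$ at $\bar z$ if for each $\sigma>0$ there is $\delta>0$ such that $A_\delta+tD\subset A+t\sigma\bar{\mathbf B}$ for all $t\in[0,\delta]$ (this form of the definition is from [4]). The Clarke tangent cone $\hat T_A(\bar z)$ consists of the vectors $v$ for which $\{v\}$ is such a set. For $\eta>0$, the "large" cone $D_\eta$ of [19] consists of the vectors $v$ for which there is $\delta>0$ with

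$$A_\delta+tv\subset A+t\eta\|Qv\|\bar{\mathbf B}\quad\text{for all }t\in[0,\delta].$$

The *Aubin condition* with constant $K>0$ (cf. [1]) requires that for some $\delta>0$ and all $t\in[0,\delta]$

$$A_\delta+t(\bar{\mathbf B}_X,0,0)\subset A+t(0,K\bar{\mathbf B}_Y,[-K,K]).$$

It is shown in [1] that this condition yields a multiplier rule if $L$ is compact. In [19] these hypotheses are relaxed as follows, for a nonempty bounded set $U\subset Z$.

**(A1)** There are $\delta>0$ and a uniform tangent set $D$, which is the intersection of a cone with a ball centered at the origin, such that $A_\delta+t(\bar{\mathbf B}_X,0,0)\subset A+tU+tD$ for all $t\in[0,\delta]$.

**(A2)** $\mu(Q(U))<1$, where $\mu$ is the ball measure of noncompactness in $X$.

In [19] the set $U$ is a product $(U_X,U_Y,U_{\mathbb R})$, so that $Q(U)=U_X-L(U_Y)$. Its boundedness is assumed in [19, Theorem 3.2], on which the next result rests.

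**Theorem 2.1** ([19, Theorem 4.3]). *Let $(\bar x,\bar y)$ solve (2.1), and let (A1) and (A2) hold with a bounded product set $U$. Then for each $\varepsilon>0$ there is $\eta>0$ such that every closed convex cone $C\subset D_\eta$ admits $\xi=(\xi_1,\xi_2,\xi_3)\in Z^*$ with*

$$\|\xi\|=1,\quad \xi_3\ge0,\quad \xi=0\text{ on }S\times\{0\},\quad \xi\ge0\text{ on }C,\quad \xi\ge-\varepsilon\text{ on }\hat T_A(\bar z)\cap\bar{\mathbf B}.\tag{2.2}$$

We shall use two standard tools. The first is Ekeland's principle [11]: if $f\ge0$ is continuous on $A$, $a\in A$ and $\gamma>0$, then there is $a'\in A$ which satisfies $f(a')+\gamma\|a'-a\|\le f(a)$ and minimizes $f+\gamma\|\cdot-a'\|$ on $A$.

The second is Ioffe's approximate subdifferential $\partial f$ of a Lipschitz function $f$ on a Banach space. We need only the following properties (cf. [14], [15], [17]).

- **(F1)** If $g$ is convex and Lipschitz, $\kappa>0$, and $\kappa f+g$ has a minimum at $z$, then $0\in\kappa\partial f(z)+\partial g(z)$, where $\partial g$ is the subdifferential of convex analysis.
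- **(F2)** If $z_n\to z$ and $\zeta^n\in\partial f(z_n)$, then every weak\* cluster point of $(\zeta^n)$ lies in $\partial f(z)$.
- **(F3)** The set $\partial f(z)$ is contained in Clarke's generalized gradient [8]: each of its elements is majorized by the Clarke derivative $f^\circ(z;\cdot)$.

Let $d_A$ be the distance function of $A$. Replacing a point $z$ by $a\in A$ with $\|z-a\|\le d_A(z)+t^2$ in the definition of the Clarke derivative gives

$$d_A^\circ(\bar z;v)=\limsup_{A\ni a\to\bar z,\ t\downarrow0}\frac{d_A(a+tv)}{t}.\tag{2.3}$$

From now on $E$ is a closed linear subspace of $X$. It specifies the kind of nondegeneracy we ask for.

**Definition 2.2.** A functional $\xi=(\xi_1,\xi_2,\xi_3)\in Z^*$ is a *multiplier* at $\bar z$ if

$$\xi_2=-L^*\xi_1,\qquad \xi_3\ge0,\qquad -\xi\in\kappa\,\partial d_A(\bar z)\ \text{ for some }\kappa>0.$$

It is *$E$-nontrivial* if $\xi_3>0$ or $\xi_1$ does not vanish on $E$.

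For $E=X$ this means $\xi\ne0$. For $E=\overline{L(Y)}$ it means $(\xi_2,\xi_3)\neq0$, and for $E=\{0\}$ it means $\xi_3>0$.

We replace (A1) by the following condition, in which $U$ need not be a product and no uniformity in $t$ is required.

**(V)** For each $\sigma>0$ there is $\delta>0$ such that, for all $a\in A_\delta$ and $h\in\bar{\mathbf B}_X$, there are arbitrarily small $t>0$ with
$$a+t(h,0,0)\in A+tU+t\sigma\bar{\mathbf B}.$$

Condition (A1) implies (V) with the same $U$. Indeed, write $a+t(h,0,0)=a'+tu+td$ with $a'\in A$, $u\in U$ and $d\in D$. Since $U$ and $D$ are bounded, $a'$ is close to $\bar z$ when $a$ is close to $\bar z$ and $t$ is small. Then $a'+td\in A+t\sigma\bar{\mathbf B}$.

Condition (A2) is replaced by the requirement that $Q(U)$ be $E$-small in the following sense.

**Definition 2.3.** A nonempty bounded set $W\subset X$ is *$E$-small* if

$$\limsup_{n\to\infty}\ \sup_{k\in W}\langle p_n,k\rangle<1$$

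for every sequence $(p_n)\subset\bar{\mathbf B}_{X^*}$ converging to zero pointwise on $E$.

Recall that $W$ is *limited* if every weak\* null sequence in $X^*$ converges to zero uniformly on $W$. The operator $L$ is limited if $L(\bar{\mathbf B}_Y)$ is limited (cf. [7]). Part (a) below is a version of Gelfand's classical compactness criterion.

**Proposition 2.4.** *Let $W\subset X$ be nonempty and bounded.*

(a) *If $W\subset F+q\bar{\mathbf B}$ with $F\subset E$ finite and $q<1$, then $W$ is $E$-small. The converse holds if $E$ is separable.*

(b) *If $W\subset W_0+q\bar{\mathbf B}$ with $W_0$ limited and $q<1$, then $W$ is $X$-small.*

(c) *All positive multiples of $W$ are $X$-small if and only if $W$ is limited.*

*In particular, (A2) implies that $Q(U)$ is $X$-small, and the two conditions coincide if $X$ is separable.*

*Proof.* In (b) and in the first part of (a), the upper limit in Definition 2.3 is at most $q$.

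Let $E$ be separable and let $W$ be $E$-small. Choose increasing finite-dimensional subspaces $E_n$ whose union is dense in $E$. Suppose that $\sup_{k\in W}d(k,E_n)\ge1$ for all $n$. The Hahn–Banach theorem gives $p_n\in\bar{\mathbf B}_{X^*}$ vanishing on $E_n$ with $\sup_W p_n>1-1/n$. This sequence tends to zero on $E$, a contradiction. Hence $W\subset W_1+q'\bar{\mathbf B}$ for some $q'<1$ and some bounded subset $W_1$ of some $E_n$. Since $W_1$ is totally bounded, (a) follows.

If $W$ is limited, its multiples are $X$-small by (b). Otherwise, after scaling and changing signs, there is a weak\* null sequence $(p_n)\subset\bar{\mathbf B}_{X^*}$ with $c:=\limsup_n\sup_Wp_n>0$. Then $c^{-1}W$ is not $X$-small. $\square$

## 3. A sufficient condition for tangential transversality

**Definition 3.1** (cf. [3]). Closed sets $A$ and $\Omega$ are *tangentially transversal* at $\bar z\in A\cap\Omega$ if there are $M,\delta,\alpha>0$ with the following property. For any distinct $z^A\in A$ and $z^\Omega\in\Omega$ in $\bar z+\delta\bar{\mathbf B}$, there are arbitrarily small $t>0$ and vectors $w^A,w^\Omega\in M\bar{\mathbf B}$ such that $z^A+tw^A\in A$, $z^\Omega+tw^\Omega\in\Omega$ and

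$$\|z^A-z^\Omega+t(w^A-w^\Omega)\|\le\|z^A-z^\Omega\|-t\alpha.$$

We put $e_0:=(0,0,-1)$ and

$$\theta(v):=\|Qv\|+\max\{\pi v,0\},\qquad v\in Z.$$

The function $\theta$ is sublinear and Lipschitz with constant $\ell:=2+\|L\|$.

**Theorem 3.2.** *Let $U\subset Z$ be nonempty and bounded, and assume:*

(a) *"variational condition": (V) holds with $U$;*

(b) *"sequential condition": $Q(U)$ is $E$-small;*

(c) *"qualification condition": there is no $E$-nontrivial multiplier at $\bar z$.*

*Then there are $\delta,M>0$ such that for all $a\in A_\delta$ and $z\in\bar z+\delta\bar{\mathbf B}$ there exists $a'\in A$ with*

$$Qa'=Qz,\qquad \pi a'\le\pi z,\qquad \|a'-a\|\le M\theta(a-z).\tag{3.1}$$

*Moreover, $A$ and $\Omega:=S\times(-\infty,\pi\bar z]$ are tangentially transversal at $\bar z$.*

By (F3) and (2.3), multipliers are nonnegative on $\hat T_A(\bar z)-S\times(-\infty,0]$. Thus (c) holds whenever this cone is dense in $Z$.

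*Proof.* Put $U':=U\cup\{e_0\}$.

**1st step: Following a correcting vector.** We prove that there is $\varepsilon\in(0,1)$ with the following property: for all $u\in U'$, $b\in A_\varepsilon$ and $t\in(0,\varepsilon^2]$ there is $b'\in A$ with

$$\|b'-b\|\le t/\varepsilon,\qquad \theta(b'-b-tu)\le(1-\varepsilon)t.\tag{3.2}$$

Assume the contrary, and put $\beta_n:=1-1/n$ for $n\ge2$. Then there are $u_n\in U'$, $b_n\in A_{1/n}$ and $t_n\in(0,1/n^2]$ such that, with $z_n:=b_n+t_nu_n$,

$$\theta(a-z_n)>\beta_nt_n\quad\text{for all }a\in A\text{ with }\|a-b_n\|\le nt_n.\tag{3.3}$$

Define

$$g_n(v):=\min_{s\ge0}\{\theta(v+su_n)+\beta_ns\}.$$

The minimum is attained because $\theta\ge0$ and $\beta_n>0$. The function $g_n$ is sublinear and $0\le g_n\le\theta$, so it is Lipschitz with constant $\ell$. Taking $s=t_n$ shows that $g_n(b_n-z_n)\le\beta_nt_n$.

Ekeland's principle gives $c_n\in A$ such that

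$$g_n(c_n-z_n)+\tfrac1n\|c_n-b_n\|\le\beta_nt_n\tag{3.4}$$

and $c_n$ minimizes $f_n:=g_n(\cdot-z_n)+\frac1n\|\cdot-c_n\|$ on $A$. By (3.4), $\|c_n-b_n\|\le nt_n\le1/n$, so $c_n\to\bar z$. By (3.3) and (3.4),

$$\theta(c_n-z_n)>g_n(c_n-z_n).$$

Therefore the minimum defining $g_n(c_n-z_n)$ is attained at some $s_n>0$.

Since $f_n$ is Lipschitz with constant $\ell+1$, the point $c_n$ minimizes $f_n+(\ell+1)d_A$ on the whole of $Z$. By (F1) and the sum rule of convex analysis, there are $\xi^n\in\partial g_n(c_n-z_n)$ and $\zeta^n\in\partial d_A(c_n)$ with

$$\|\xi^n+(\ell+1)\zeta^n\|\le1/n.\tag{3.5}$$

As $g_n$ is sublinear, we have $\xi^n\le g_n\le\theta$ and $\langle\xi^n,c_n-z_n\rangle=g_n(c_n-z_n)$. Hence

$$\langle\xi^n,c_n-z_n\rangle=\theta(c_n-z_n+s_nu_n)+\beta_ns_n\ge\langle\xi^n,c_n-z_n\rangle+s_n\big(\langle\xi^n,u_n\rangle+\beta_n\big).$$

Since $s_n>0$, we obtain

$$\langle\xi^n,-u_n\rangle\ge\beta_n.\tag{3.6}$$

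Testing $\xi^n\le\theta$ on the vectors $(Ly,y,0)$, $(h,0,0)$ and $(0,0,r)$ gives

$$\xi^n_2=-L^*\xi^n_1,\qquad \|\xi^n_1\|\le1,\qquad 0\le\xi_3^n\le1.$$

Together with (3.5) and (F2), this shows that every weak\* cluster point of $(\xi^n)$ is a multiplier at $\bar z$. By (c), every such point vanishes on $E\times\{0\}\times\mathbb R$. The sequence lies in a weak\* compact set, so $\xi_3^n\to0$ and $\xi^n_1\to0$ pointwise on $E$.

Now (3.6) reads

$$\langle-\xi_1^n,Qu_n\rangle\ge\beta_n+\xi_3^n\,\pi u_n,$$

and the right-hand side tends to $1$ because $U'$ is bounded. Since $Qe_0=0$, we have $u_n\in U$ for all large $n$. This contradicts (b).

**2nd step: Decreasing the residual.** Put

$$m:=\sup_{u\in U'}\|u\|,\qquad \sigma:=\frac{\varepsilon}{2\ell},\qquad R:=2+m+\frac1\varepsilon,\qquad \gamma:=\frac{\varepsilon}{4R}.$$

Let $\delta_1\in(0,\varepsilon/2]$ correspond to $\sigma$ in (V). Fix $z\in Z$ and put $f:=\theta(\cdot-z)$. We claim that for every $b\in A_{\delta_1}$ with $f(b)>0$ there is $b'\in A$ with

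$$f(b')<f(b)-\gamma\|b'-b\|.\tag{3.7}$$

If $Q(b-z)\ne0$, let $e:=(h,0,0)$ with $h:=-Q(b-z)/\|Q(b-z)\|$. Otherwise $\pi(b-z)>0$, and we let $e:=e_0$. In both cases $f(b+te)=f(b)-t$ for all small $t>0$.

Moreover, there are arbitrarily small $t>0$ for which some $u\in U'$ and $b_1\in A$ satisfy

$$\|b+te-b_1-tu\|\le\sigma t.$$

In the first case this is (V). In the second case we take $u=e_0$ and $b_1=b$.

Fix such a $t$, so small that $f(b+te)=f(b)-t$, $t\le\varepsilon^2$ and $(2+m)t\le\varepsilon/2$. Then $\|b_1-b\|\le(2+m)t$, so $b_1\in A_\varepsilon$. Let $b'$ be given by (3.2) for $u$, $b_1$ and $t$. Then $\|b'-b\|\le Rt$, and

$$\begin{aligned}f(b')&\le\theta(b+te-z)+\theta(b_1+tu-b-te)+\theta(b'-b_1-tu)\\&\le f(b)-t+\ell\sigma t+(1-\varepsilon)t=f(b)-\varepsilon t/2.\end{aligned}$$

Since $\gamma\|b'-b\|\le\varepsilon t/4$, this proves (3.7).

**3rd step: Proof of (3.1).** Here we use the usual passage from a slope estimate to an error bound (cf. [17]). Put $M:=1/\gamma$ and $\delta:=\delta_1/(1+2\ell M)$. Let $a\in A_\delta$ and $z\in\bar z+\delta\bar{\mathbf B}$.

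Ekeland's principle gives $a'\in A$ which minimizes $f+\gamma\|\cdot-a'\|$ on $A$ and satisfies

$$\|a'-a\|\le Mf(a)\le2\ell M\delta.$$

Thus $a'\in A_{\delta_1}$, and (3.7) forces $f(a')=0$. This is (3.1).

**4th step: Tangential transversality.** That a regularity estimate such as (3.1) implies tangential transversality is known from [3]; we give the short argument. Let $z^A\in A$ and $z^\Omega\in\Omega$ be distinct points of $\bar z+\delta\bar{\mathbf B}$. Let $0<t<\|z^\Omega-z^A\|$ and $e:=(z^\Omega-z^A)/\|z^\Omega-z^A\|$.

Apply (3.1) with $a=z^A$ and $z=z^A+te$, and put

$$w^A:=(a'-z^A)/t,\qquad w^\Omega:=w^A-e.$$

Both vectors have norm at most $M\ell+1$. We have $z^A+tw^A=a'\in A$ and $z^\Omega+tw^\Omega=z^\Omega+(a'-z)\in\Omega$. Finally,

$$\|z^A-z^\Omega+t(w^A-w^\Omega)\|=\|z^A-z^\Omega\|-t.\qquad\square$$

## 4. An exact Lagrange multiplier rule

**Theorem 4.1** (Lagrange multiplier rule). *Let $(\bar x,\bar y)$ be a local solution of (2.1). Let (V) hold with a bounded set $U$ such that $Q(U)$ is $E$-small. Then there are $\xi=(\xi_1,\xi_2,\xi_3)\in Z^*$ and $\kappa>0$ such that*

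(i) *$\|\xi\|=1$, and $\xi_3>0$ or $\xi_1$ does not vanish on $E$;*

(ii) *$\xi_3\ge0$ and $\xi=0$ on $S\times\{0\}$;*

(iii) *$-\xi\in\kappa\,\partial d_A(\bar z)$;*

(iv) *$\langle\xi,v\rangle\ge0$ for every $v\in\hat T_A(\bar z)$;*

(v) *$\langle\xi,v\rangle\ge-\kappa\eta\|Qv\|$ for every $\eta>0$ and every $v\in D_\eta$.*

*Proof.* Suppose that there is no $E$-nontrivial multiplier. Apply (3.1) with $a=\bar z$ and $z=\bar z+se_0$, where $0<s\le\delta$. We obtain $(x,y,r)\in A$ within distance $Ms$ of $\bar z$ such that

$$x=Ly,\qquad \varphi(x,y)\le r\le\varphi(\bar x,\bar y)-s.$$

For small $s$ this contradicts local optimality.

Hence an $E$-nontrivial multiplier exists. After normalization it satisfies (i)–(iii). By (F3), $\langle\xi,v\rangle\ge-\kappa d_A^\circ(\bar z;v)$ for all $v\in Z$. By (2.3), $d_A^\circ(\bar z;v)$ vanishes on $\hat T_A(\bar z)$ and is at most $\eta\|Qv\|$ on $D_\eta$. This gives (iv) and (v). $\square$

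The single functional $\xi$ produces all the functionals of Theorem 2.1.

**Corollary 4.2.** *Under the assumptions of Theorem 4.1, let $\varepsilon\in(0,1]$ and*

$$\eta:=\frac{\varepsilon}{2\kappa(1+\|L\|)}.$$

*Then every closed convex cone $C\subset D_\eta$ admits a functional satisfying (2.2). In particular, Theorem 4.1 with $E=X$ implies Theorem 2.1.*

*Proof.* Put

$$\psi(v):=\inf_{c\in C}\{\kappa\eta\|Q(v+c)\|+\langle\xi,c\rangle\}.$$

By (v), $\psi(v)\ge-\kappa\eta\|Qv\|$. Thus $\psi$ is finite and sublinear, and the Hahn–Banach theorem gives a linear functional $\zeta\le\psi$.

Since $\psi\le\kappa\eta\|Q(\cdot)\|$, the functional $\zeta$ vanishes on $S\times\mathbb R$ and $\|\zeta\|\le\varepsilon/2$. Since $\psi(-c)\le\langle\xi,c\rangle$ for $c\in C$, we have $\xi+\zeta\ge0$ on $C$. Moreover, $\|\xi+\zeta\|\ge1/2$, and by (iv) $\xi+\zeta\ge-\varepsilon/2$ on $\hat T_A(\bar z)\cap\bar{\mathbf B}$. Hence $(\xi+\zeta)/\|\xi+\zeta\|$ satisfies (2.2). $\square$

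**Example 4.3.** The linear relation between $\eta$ and $\varepsilon$ has the best possible order. Let $X=Y=\mathbb R$, $L=0$, $\varphi\equiv0$ and $\bar z=0$. Then (A1) and (A2) hold with $U=D=\{0\}$, and the cone $C=\{(x,y,r):r\ge-\eta x\}$ lies in $D_\eta$. The only unit functional which is nonnegative on $C$ is $(\eta,0,1)/(1+\eta)$. Its value at $(-1,0,0)\in\hat T_A(0)$ is $-\eta/(1+\eta)$. Thus (2.2) requires $\varepsilon\ge\eta/(1+\eta)$.

## 5. Necessity of the sequential condition

**Lemma 5.1.** *Let $U\subset Z$ be nonempty and bounded, and suppose that $Q(U)$ is not $E$-small. Let $c>0$, $m:=\sup_{u\in U}|\pi u|$ and $D:=(0,0,[-m-c,m+c])$. Then there is a Hölder continuous function $\varphi:X\times Y\to\mathbb R$, vanishing on $S$, whose epigraph $A$ has the following properties:*

(a) *$A+t(\bar{\mathbf B}_X,0,0)\subset A+tU+tD$ for all $t\ge0$;*

(b) *$Q^{-1}(E)\subset\hat T_A(0)$, and $D$ is a uniform tangent set to $A$ at $0$.*

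*In particular, the origin solves (2.1), and (A1) holds there with the correcting set $U$.*

*Proof.* By assumption, after passing to a subsequence and changing signs, there are $p_n\in\bar{\mathbf B}_{X^*}$ and $u_n\in U$ such that $p_n\to0$ pointwise on $E$ and

$$\langle p_n,k_n\rangle\ge1-\frac1{2n}\quad(n\ge1),\qquad\text{where }k_n:=-Qu_n.\tag{5.1}$$

**1st step: The function.** Put

$$F_n(z):=\langle p_n,Qz\rangle+\frac{\pi z}{2cn}+(\pi z)^3-\frac1n,\qquad F:=\sup_{n\ge1}F_n.$$

The function $F$ is finite and continuous. For $r\in\mathbb R$ and $s\ge0$ we have

$$(r+s)^3-r^3=3s(r+s/2)^2+s^3/4\ge s^3/4.\tag{5.2}$$

Therefore $F(x,y,r+s)\ge F(x,y,r)+s^3/4$. It follows that $F(x,y,\cdot)$ is strictly increasing and has exactly one zero, which we call $\varphi(x,y)$. Thus $A=\{F\ge0\}$.

The same inequality gives

$$|\varphi(x,y)-\varphi(x',y')|^3\le4\|(x-Ly)-(x'-Ly')\|,$$

so $\varphi$ is Hölder continuous. Since $F(Ly,y,0)=\sup_n(-1/n)=0$, it vanishes on $S$.

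**2nd step: The variational condition.** Let $a\in A$, $h\in\bar{\mathbf B}_X$ and $t>0$. Choose $n$ with $F_n(a)\ge-(ct)^3/4$, and put

$$d:=(0,0,-c-\pi u_n)\in D,\qquad a':=a+t(h,0,0)-tu_n-td.$$

Then $Qa'=Qa+t(h+k_n)$ and $\pi a'=\pi a+ct$. By (5.1) and (5.2),

$$F_n(a')\ge F_n(a)+t\Big(-1+1-\frac1{2n}\Big)+\frac{t}{2n}+\frac{(ct)^3}{4}\ge0.$$

Hence $a'\in A$, which proves (a).

**3rd step: The tangent cone.** Let $Qv\in E$ and $\sigma>0$. Choose $n_0\ge 1$ such that

$$|\langle p_n,Qv\rangle|+\frac{|\pi v|}{2cn}\le\frac\sigma8\quad\text{for all }n>n_0.$$

Since $F_n(0)=-1/n<0$, there is $\delta>0$ such that, whenever $\|a\|\le\delta$ and $0<t\le\delta$,

$$F_n(a)<-\frac{\sigma t}8\ \text{ for all }n\le n_0,\qquad |(\pi a+t\pi v)^3-(\pi a)^3|\le\frac{\sigma t}8.$$

Let $a\in A_\delta$ and $0<t\le\delta$. As $F(a)\ge0$, there is $n$ with $F_n(a)\ge-\sigma t/8$, and necessarily $n>n_0$. Since $\langle p_n,k_n\rangle\ge1/2$, we obtain

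$$F_n\big(a+tv+t\sigma(k_n,0,0)\big)\ge-\frac{3\sigma t}{8}+\frac{\sigma t}2>0.$$

Thus $a+tv\in A+t\sigma(\sup_j\|k_j\|)\bar{\mathbf B}$. As $\sigma$ is arbitrary, $v\in\hat T_A(0)$.

In particular, both endpoints of the segment $D$ lie in $\hat T_A(0)$. Every point of $D$ is a multiple of an endpoint by a factor in $[0,1]$, so $D$ is a uniform tangent set. It is also the intersection of a line through the origin with a ball centered at the origin. $\square$

We can now describe exactly the correcting sets for which the rule is valid. The statement concerns all functions admitting a given correcting set; an individual function may have a multiplier for other reasons.

**Theorem 5.2.** *Let $X$ and $Y$ be Banach spaces, $L:Y\to X$ a bounded linear operator, $E$ a closed subspace of $X$, and $U\subset Z$ a nonempty bounded set. The following are equivalent:*

(1) *$Q(U)$ is $E$-small;*

(2) *for every lower semicontinuous $\varphi$ and every local solution of (2.1) at which (V) holds with $U$, there is an $E$-nontrivial multiplier;*

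(3) *for every continuous $\varphi$ and every solution of (2.1) at which (A1) holds with $U$, there is $\xi\in Z^*$ which is nonnegative on $\hat T_A(\bar z)$ and does not vanish on $E\times\{0\}\times\mathbb R$.*

*For $E=X$ they are also equivalent to*

(4) *the conclusion of Theorem 2.1 holds for every lower semicontinuous $\varphi$ and every solution of (2.1) at which (A1) holds with $U$.*

*If, in addition, $X$ is separable, they are equivalent to (A2).*

*Proof.* Theorem 4.1 shows that (1) implies (2). Since (A1) implies (V), and multipliers are nonnegative on $\hat T_A(\bar z)$, (2) implies (3). Corollary 4.2 shows that (1) implies (4).

Suppose that (1) fails, and take $\varphi$ from Lemma 5.1. A functional which is nonnegative on $\hat T_A(0)$ vanishes on the linear subspace $Q^{-1}(E)$, which contains $E\times\{0\}\times\mathbb R$. So (3) fails. If $E=X$, then $\hat T_A(0)=Z$, and no functional satisfies (2.2) with $\varepsilon<1$ and $C=\{0\}$. So (4) fails as well.

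The last assertion is contained in Proposition 2.4. $\square$

We say that a condition *guarantees* a multiplier of some kind if such a multiplier exists for every lower semicontinuous $\varphi$ and every local solution of (2.1) at which the condition holds.

**Corollary 5.3.** *The Aubin condition with constant $K$ guarantees an $E$-nontrivial multiplier if and only if $K\,L(\bar{\mathbf B}_Y)$ is $E$-small. The Aubin condition with an unspecified constant guarantees a nonzero multiplier if and only if $L$ is limited. For separable $X$, this means that $L$ is compact.*

*Proof.* The Aubin condition implies (V) with $U=(0,K\bar{\mathbf B}_Y,[-K,K])$, and $Q(U)=K\,L(\bar{\mathbf B}_Y)$. So sufficiency in the first assertion follows from Theorem 4.1.

For necessity, apply Lemma 5.1 with $U=(0,K\bar{\mathbf B}_Y,0)$ and $c=K$. Its property (a) is then the Aubin condition with constant $K$, and (b) excludes $E$-nontrivial multipliers.

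The other two assertions follow from parts (c) and (a) of Proposition 2.4. $\square$

Finally, we turn to the operator singled out in [19].

**Corollary 5.4.** *Let $X=L^\infty([0,1],\mathbb R^N)$, $Y=L^1([0,1],\mathbb R^N)$ and $(Ly)(s)=\int_0^sy(\tau)\,d\tau$. Then $L$ is limited and $\mu(L(\bar{\mathbf B}_Y))=1/2$. The Aubin condition with constant $K$ guarantees*

(a) *a nonzero multiplier, for every $K$;*

(b) *a $C([0,1],\mathbb R^N)$-nontrivial multiplier, if and only if $K<2$;*

(c) *a multiplier with $\xi_3>0$, if and only if $K<1$.*

*Proof.* Suppose that $L$ is not limited. Then there are a weak\* null sequence $(p_n)$ in $X^*$ and $x_n\in L(\bar{\mathbf B}_Y)$ with $\inf_n|\langle p_n,x_n\rangle|>0$. The functions $x_n$ are continuous, bounded by one, and of variation at most one. By Helly's theorem we may assume that they converge pointwise. By dominated convergence they form a weakly Cauchy sequence in $C([0,1],\mathbb R^N)$, and hence in $X$.

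We use two theorems of Grothendieck [13] on $L^\infty$ (see also [10]). First, weak\* null sequences in $X^*$ are weakly null. Second, $X$ has the Dunford–Pettis property, so $\langle p_n,x_n\rangle\to0$ whenever $(p_n)$ is weakly null and $(x_n)$ is weakly Cauchy. This is a contradiction. Thus $L$ is limited, and (a) follows from Corollary 5.3.

Each $x\in L(\bar{\mathbf B}_Y)$ is a curve of length at most one starting at the origin. It stays within distance $1/2$ of the point which bisects its length. Hence, for each $q>1/2$, the set $L(\bar{\mathbf B}_Y)$ is covered by finitely many balls of radius $q$ centered at constant functions.

On the other hand, fix a unit vector $e\in\mathbb R^N$ and put $y_j:=2^je\,\chi_{[2^{-j},2^{1-j}]}$ for $j\ge1$. Then $\|y_j\|=1$ and $\|Ly_i-Ly_j\|=1$ for $i\ne j$. So finitely many balls of radius less than $1/2$ cannot cover $L(\bar{\mathbf B}_Y)$, and $\mu(L(\bar{\mathbf B}_Y))=1/2$.

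Since $C([0,1],\mathbb R^N)$ is separable, (b) now follows from Proposition 2.4(a) and Corollary 5.3. Assertion (c) is the case $E=\{0\}$, because $\|L\|=1$. $\square$

For this operator, the correcting set of the Aubin condition satisfies (A2) only if $K<2$. Thus Theorem 4.1 has strictly weaker hypotheses than Theorem 2.1, as well as a stronger conclusion. Part (b) marks the limit of this gain: for $K\ge2$ it can happen that every multiplier has $\xi_3=0$ and a component $\xi_1$ which vanishes on all continuous functions.

## References

[1] S. R. Apostolov, M. I. Krastanov and N. K. Ribarska, *Sufficient condition for tangential transversality*, J. Convex Anal. **27** (2020), 19–30.

[2] M. Bachir, *Limited operators and differentiability*, North-West. Eur. J. Math. **3** (2017), 63–73.

[3] M. Bivas, M. Krastanov and N. Ribarska, *On tangential transversality*, J. Math. Anal. Appl. **481** (2020), 123445.

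[4] M. Bivas, N. Ribarska and M. Valkov, *Properties of uniform tangent sets and Lagrange multiplier rule*, C. R. Acad. Bulgare Sci. **71** (2018), 875–884.

[5] J. M. Borwein and M. Fabian, *On convex functions having points of Gateaux differentiability which are not points of Fréchet differentiability*, Canad. J. Math. **45** (1993), 1121–1134.

[6] J. M. Borwein and H. M. Strojwas, *Tangential approximations*, Nonlinear Anal. **9** (1985), 1347–1366.

[7] J. Bourgain and J. Diestel, *Limited operators and strict cosingularity*, Math. Nachr. **119** (1984), 55–58.

[8] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[9] F. H. Clarke and Yu. S. Ledyaev, *Mean value inequalities*, Proc. Amer. Math. Soc. **122** (1994), 1075–1083.

[10] J. Diestel, *A survey of results related to the Dunford–Pettis property*, Contemp. Math. **2** (1980), 15–60.

[11] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl. **47** (1974), 324–353.

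[12] M. Fabian and B. S. Mordukhovich, *Sequential normal compactness versus topological normal compactness in variational analysis*, Nonlinear Anal. **54** (2003), 1057–1067.

[13] A. Grothendieck, *Sur les applications linéaires faiblement compactes d'espaces du type C(K)*, Canad. J. Math. **5** (1953), 129–173.

[14] A. D. Ioffe, *Approximate subdifferentials and applications II*, Mathematika **33** (1986), 111–128.

[15] A. D. Ioffe, *Approximate subdifferentials and applications 3: the metric theory*, Mathematika **36** (1989), 1–38.

[16] A. D. Ioffe, *Codirectional compactness, metric regularity and subdifferential calculus*, in: Constructive, Experimental, and Nonlinear Analysis, CMS Conf. Proc. **27**, 2000, pp. 123–163.

[17] A. D. Ioffe, *Variational Analysis of Regular Mappings: Theory and Applications*, Springer, 2017.

[18] A. Jourani and L. Thibault, *Verifiable conditions for openness and regularity of multivalued mappings in Banach spaces*, Trans. Amer. Math. Soc. **347** (1995), 1255–1268.

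[19] M. I. Krastanov and N. K. Ribarska, *A necessary optimality condition involving measures of noncompactness*, Pure Appl. Funct. Anal. **6** (2021), 1361–1381.

[20] X. Liu, Q. Lü, H. Zhang and X. Zhang, *Verifiable constraint qualifications for infinite-dimensional optimization problems and their applications to optimal control problems*, arXiv:2102.00652.

[21] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation I*, Springer, 2006.
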